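# How coarse can the grid be? Exact identifiability thresholds for binned and bin-marginal Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing a huge dataset by counts on a grid saves memory, provided the counts still determine the clusters. Antonazzo, Biernacki and Keribin showed that a diagonal Gaussian mixture with $K$ components is identifiable when each of the $D$ axes has at least $4K-2$ cut points. We determine the exact requirement for generic identifiability, for arbitrary positions of the cut points. If each axis has at least three cut points, the binned and bin-marginal models are generically identifiable if and only if the grid has more than $(2D+1)K$ cells, with exactly one exception: three components on a $4\times4$ table. About $((2D+1)K)^{1/D}$ bins per axis are therefore enough. We also obtain the exact condition for the marginal composite likelihood, which for equal refinements is $2K+\lceil K/D\rceil$ cut points per axis.

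**Keywords:** Gaussian mixture models, Binned data, Generic identifiability, Composite likelihood, Frugal learning

## 1 Introduction

When a sample is too large to be stored, a Gaussian mixture can be fitted to its histogram (McLachlan and Jones 1988; Cadez et al. 2002). Antonazzo et al. (2023) compress further: they retain only the $D$ univariate histograms and maximize a composite likelihood. In both cases the cost depends on the number $R_d$ of cut points on each axis $d$, so one would like to know the coarsest grids that identify the mixture.

Antonazzo et al. (2023) raise this question and give the best sufficient condition that we know of. Using a bound of Valiant (2012) on the zeros of combinations of Gaussian densities, they prove that $R_d>4K-3$ on every axis is enough for the binned model, the bin-marginal model and the composite criterion. This condition does not improve with $D$. In the other direction, Ranalli and Rocci (2016) give a necessary condition for a related model based on bivariate margins.

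Two neighbouring problems have been studied more closely. The first is the latent class model, where each class has arbitrary bin probabilities on each axis. Allman et al. (2009) derive its generic identifiability from Kruskal's theorem, and stronger bounds are given by Chiantini et al. (2014) and by Taveira Blomenhofer and Casarotti (2023). That model is not identifiable when $D\le2$, and it cannot identify more than $\prod_d(R_d+1)/(1+\sum_dR_d)$ classes. The second is the univariate moment problem, where generically $3K-1$ moments leave finitely many mixtures (Améndola et al. 2018) and $3K+2$ leave only one (Lindberg et al. 2021). These results concern polynomial maps, whereas Gaussian bin probabilities are transcendental.

We replace the three sufficient conditions of Antonazzo et al. (2023) by necessary and sufficient ones. Our results hold for every placement of the cut points, including the equally spaced grids used in practice. They also settle the boundary case in which there are exactly as many parameters as free probabilities.

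Section 2 fixes the notation. Section 3 treats the binned and bin-marginal models, and Section 4 the composite likelihood. Section 5 compares the thresholds, and Section 6 concludes. All proofs are in Appendix A.

## 2 Diagonal mixtures on a grid

### 2.1 Binned and bin-marginal data

Let $K\ge2$. A parameter $\psi=(\pi,\theta)\in\Psi$ consists of positive proportions $\pi_1,\dots,\pi_K$ and components $\theta_k=(\theta_{k1},\dots,\theta_{kD})$, where $\theta_{kd}$ specifies a mean and a variance on axis $d$.

Axis $d$ has $R_d$ fixed, distinct, finite cut points and $B_d=R_d+1$ bins. We set
$$B=\prod_{d=1}^DB_d,\qquad p=2D+1 .$$
Thus the grid has $B$ cells and $\dim\Psi=pK-1$. Let $u_d(\theta_{kd})\in\mathbb R^{B_d}$ be the vector of Gaussian bin probabilities. The table of cell probabilities and its margins are
$$P(\psi)=\sum_k\pi_k\,u_1(\theta_{k1})\otimes\dots\otimes u_D(\theta_{kD}),\qquad
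M(\psi)=\sum_k\pi_k\,\big(u_1(\theta_{k1}),\dots,u_D(\theta_{kD})\big).$$
In the *binned model* we observe a multinomial table of size $n$ with probabilities $P(\psi)$. In the *bin-marginal model* we observe only its marginal counts $\boldsymbol m=(m_{db})$.

### 2.2 Generic identifiability

Call $\psi$ *ambiguous* if some $\psi^*\in\Psi$ that is not a relabelling of $\psi$ gives the same distribution. The model is *generically identifiable* if the ambiguous parameters form a Lebesgue null set. No restriction is placed on the competitor $\psi^*$. It may have repeated components, so mixtures with fewer components are competitors too.

Antonazzo et al. (2023) also define identifiability up to a null set. Their zero-counting argument additionally covers every univariate mixture with distinct components. Our statements concern the generic notion only.

## 3 Binned and bin-marginal models

### 3.1 Exact requirements for identifiability

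**Proposition 1 (Full binned model).** *Consider any grid with $R_d\ge3$ for all $d$.*

*(a) The Fisher information is nonsingular for almost every $\psi$ if and only if $(2D+1)K\le B$.*

*(b) The model is generically identifiable if and only if*
$$(2D+1)K<\prod_{d=1}^D(R_d+1)$$
*and we are not in the case $D=2$, $R_1=R_2=3$, $K=3$. When it is not generically identifiable, the ambiguous parameters contain a nonempty open set.*

For $D=1$ the threshold is $R\ge3K$. The same characterization holds for marginal counts.

**Proposition 2 (Bin-marginal model).** *For every sample size $n\ge1$, Proposition 1(b) holds for the bin-marginal model.*

### 3.2 Outline of the argument

We use the tangency approach to identifiability (Chiantini and Ciliberto 2006; Chiantini and Ottaviani 2012), through an analytic version of the Hessian criterion of Chiantini et al. (2014). The difficulty is to verify this criterion on all grids.

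An argument in the style of Ostrowski (1946) shows that the values of the Gaussian distribution function at the cut points are algebraically independent over the density values. In a rank computation we may therefore replace the bin probabilities by arbitrary vectors without changing their derivatives. A Wronskian argument and the theorem of Rado (1942) then reduce the criterion to lower bounds on dimensions of spaces of tensors. These bounds need not be sharp, and an elementary splitting as in Abo et al. (2009) provides them.

When $pK=B$, a separate construction is needed. We use very narrow components to produce two different mixtures with the same table, in a way that survives perturbation.

## 4 Marginal composite likelihood

Proposition 2 concerns the joint law of $\boldsymbol m$, which includes the dependence between axes. The estimator of Antonazzo et al. (2023) ignores this dependence and maximizes
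$$\tilde\ell(\psi;\boldsymbol m)=\sum_{d,b}m_{db}\log M(\psi)_{db}.$$
This criterion is *asymptotically identifiable at* $\psi^*$ if its expectation under $\psi^*$ is maximized only by the relabellings of $\psi^*$.

**Proposition 3 (Composite criterion).** *On any grid, the criterion is asymptotically identifiable at almost every $\psi^*$ if and only if*
$$R_d\ge2K+1\ \text{ for all }d\qquad\text{and}\qquad\sum_{d=1}^DR_d\ge(2D+1)K .$$
*Otherwise asymptotic identifiability fails on a nonempty open set.*

## 5 Numerical comparison of the thresholds

The table gives the smallest common number $R\ge3$ of cut points that satisfies each condition.

| $D$ | $K$ | $R>4K-3$ | Propositions 1 and 2 | Proposition 3 |
|---|---|---|---|---|
| 1 | 4 | 14 | 12 | 12 |
| 2 | 3 | 10 | 4 | 8 |
| 3 | 4 | 14 | 3 | 10 |
| 3 | 100 | 398 | 8 | 234 |
| 10 | 10,000 | 39,998 | 3 | 21,000 |

Conversely, take $D=3$ and $R=20$, as in the cell images of Antonazzo et al. (2023). Their condition covers $K\le5$, and the latent class model has too many parameters beyond $K=151$. The exact limits are $K=1322$ for the binned and bin-marginal models and $K=8$ for the composite criterion.

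## 6 Conclusion

Generic identifiability on these grids depends only on the numbers of cut points. Apart from one small table, it holds exactly when the free cell probabilities outnumber the parameters.

Propositions 1 and 2 leave out axes with $R_d\le2$. An axis with $R_d\le1$ prevents identifiability. On an axis with $R_d=2$ the Gaussian assumption imposes no constraint, so the question involves the latent class problem. We also do not describe the exceptional null sets or quantify the precision attainable near the thresholds, which matters when some clusters are very small.

## A Appendix

### Preliminary results

**Conventions.** We let $\pi$ range over $(0,\infty)^K$. This changes nothing, since $P$ and $M$ are homogeneous in $\pi$ and determine $\sum_k\pi_k$. Put $V_d=\mathbb R^{B_d}$ and $V=\bigotimes_dV_d$, and write $\langle\cdot\rangle$ for linear span.

On one axis with cut points $a_1<\dots<a_R$, use the parameters $s=1/\sigma$ and $t=-\mu/\sigma$. Set $z_j=sa_j+t$ and $E_j=\phi(z_j)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. The vectors $\delta_j=e_j-e_{j+1}$ form a basis of the space $H$ of vectors with sum zero. For a polynomial $f$, write $[f]=\sum_jE_jf(a_j)\delta_j$. Then $u=e_{R+1}+\sum_j\Phi(z_j)\delta_j$, and
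$$\partial_tu=[1],\quad\partial_su=[a],\quad\partial_t^2u=-[sa+t],\quad\partial_s\partial_tu=-[a(sa+t)],\quad\partial_s^2u=-[a^2(sa+t)].\tag{1}$$

A *formal value* of $(s,t,u,E)$ consists of arbitrary reals $s,t$, an arbitrary vector $u$ with sum one, and $E_j=e^{\beta a_j}$ for some real $\beta$. A *formal configuration* assigns a formal value to each pair $(k,d)$. Derivatives at a formal configuration are defined by (1) and the product rule.

**Lemma A.1.** *Consider a matrix whose entries are polynomials in the quantities $(s,t,u,E)$ of the pairs $(k,d)$. If it has full column rank at one formal configuration, it has full column rank for almost every true $\theta$.*

*Proof.* Minors are analytic in $\theta$, and the pairs can be treated one at a time. It therefore suffices to prove the following: if a real polynomial $Q(s,t,E,X)$ vanishes whenever $s>0$, $E_j=\phi(z_j)$ and $X_j=\Phi(z_j)$, then it vanishes for all $s,t,X$ when $E_j=e^{\beta a_j}$.

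Fix $s>0$. Let $\mathcal A$ be the algebra of finite sums $\sum_if_i(t)e^{q_i(t)}$, where the $f_i$ are polynomials and the $q_i$ are distinct polynomials without constant term. Comparing growth at infinity shows that this representation is unique.

A nonzero ideal of $\mathcal A$ that is stable under differentiation contains $1$. Indeed, take a nonzero element with the fewest terms and divide it by one of its exponentials. Repeated differentiation removes the resulting polynomial term and no other term. By minimality there is no other term, and some derivative of the polynomial is a nonzero constant.

Extend $\partial=d/dt$ to $\mathcal A[X]$ by $\partial X_j=\phi(z_j)$. The ideal $I$ of polynomials vanishing at $X_j=\Phi(z_j)$ is stable under $\partial$. Suppose $I\ne0$. Let $X^\nu$, necessarily with $\nu\neq0$, be the least leading monomial of its nonzero elements for a degree-compatible monomial order. The coefficients of $X^\nu$ in the elements of $I$ with no larger monomial form a nonzero stable ideal of $\mathcal A$. So $I$ contains a monic $Q_0$ with leading monomial $X^\nu$, and $\partial Q_0=0$ by minimality.

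The operators $\partial/\partial X_j$ commute with $\partial$. Applying $|\nu|-1$ suitable ones to $Q_0$ gives a polynomial $f_0+\sum_jb_jX_j$ of degree exactly one that is killed by $\partial$. Hence the $b_j$ are constants, not all zero, and $f_0'=-\sum_jb_j\phi(z_j)$. For $b_j\ne0$, compare the coefficients of $e^{-t^2/2-sa_jt}$. We get a polynomial $f$ such that $f'-(t+sa_j)f$ is a nonzero constant, which is impossible by degree. Thus $I=0$.

Consequently, each coefficient $\sum_\nu c_\nu(s,t)E^\nu$ of $Q$, viewed as a polynomial in $X$, vanishes at $E_j=\phi(z_j)$. Group its terms according to the quadratic form $\sum_j\nu_j(sa_j+t)^2$. Comparing growth along generic rays of the half-plane $s>0$ shows that the $c_\nu$ sum to zero in each group. Here we use that the form determines $\sum_j\nu_j$. It also determines $\sum_j\nu_ja_j$, so each group vanishes at $E_j=e^{\beta a_j}$. ∎

**Lemma A.2.** *Let $A$ be a linear map on $H$ of rank at least $m$. For some $\beta$, the vectors $A[1],\dots,A[a^{m-1}]$ computed with $E_j=e^{\beta a_j}$ are independent.*

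*Proof.* After a projection we may assume that $A$ maps onto $\mathbb R^m$. The coordinates of $\beta\mapsto A\sum_je^{\beta a_j}\delta_j$ are then linearly independent analytic functions. Their Wronskian is not identically zero, and it is the determinant of the stated vectors. ∎

Both $P$ and $M$ have the form $G(\psi)=\sum_k\pi_kx(\theta_k)$. Let $T_k=T(\theta_k)$ be spanned by $x(\theta_k)$ and its $2D$ first derivatives, and let $W(\theta)=\sum_kT_k$. A true or formal configuration is *regular* if $\dim W=pK$. For true parameters this means that $dG$ is injective, whatever $\pi$ is. If no true $\theta$ is regular, the constant rank theorem, applied where $dG$ has maximal rank, gives an open set of ambiguous parameters.

Let $A_d$ be the vector obtained from $\partial x(\theta_1)/\partial t_{1d}$ by replacing $[1]$ with $[a^2]$.

**Lemma A.3.** *Suppose that all $R_d\ge2$ and that, for each $d$, some regular formal configuration satisfies $A_d\notin W$. Then almost every $\psi$ is determined by $G(\psi)$ up to relabelling.*

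*Proof. Step 1: a second-order condition.* Each hypothesis is the nonvanishing of an analytic function of the $u$'s and $\beta$'s. So all of them hold at a single formal configuration, and they do not involve $s$ or $t$. Choose a linear form $\lambda$ that vanishes on $W$ and on no $A_d$. Set $t_{1d}=0$ and $s_{1d}=s$ for all $d$.

Consider the $2D\times2D$ matrix $\big(\lambda(\partial_i\partial_jx(\theta_1))\big)$. Its blocks involving two different axes do not depend on $s$. By (1), its diagonal blocks are
$$-s\begin{pmatrix}0&\lambda(A_d)\\ \lambda(A_d)&*\end{pmatrix},$$
with $*$ independent of $s$. The matrix is therefore invertible for large $s$. In particular, with $k=1$,
$$\partial_v\partial_ix(\theta_k)\in W\ \text{ for all }i\quad\Longrightarrow\quad v=0.\tag{2}$$
Let $C$ be the matrix of the $pK$ vectors spanning $W$. Regularity and (2) together say that the map $(v,(c_i)_i)\mapsto(\partial_v\partial_ix(\theta_k)+Cc_i)_i$ is injective. By Lemma A.1 and symmetry, they hold for all $k$ on an open set $\Omega$ of true parameters that has full measure.

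*Step 2: reduction to a local identity.* Since $G$ is locally Lipschitz, $G(\Omega^c)$ has zero $pK$-dimensional Hausdorff measure. Since $G$ is locally bi-Lipschitz on $\Omega$, almost no $\psi$ has a competitor outside $\Omega$.

Now let $\psi,\psi'\in\Omega$ have the same image without being relabellings. Choose a neighbourhood $U'\subset\Omega$ of $\psi'$ that $G$ embeds as the zero set of an analytic map $h$ on an open set $O$. Choose a box $U\subset\Omega$ around $\psi$ with $G(U)\subset O$. We can arrange that $U\times U'$ contains no pair of relabellings. Countably many such products cover all these pairs.

If the ambiguous set is not null, then for one of these products $h\circ G$ vanishes on a non-null subset of $U$, hence on all of $U$. We obtain an analytic map $(\pi,\theta)\mapsto(\pi',\theta')$ from $U$ to $U'$ with
$$\textstyle\sum_l\pi_lx(\theta_l)=\sum_k\pi'_kx(\theta'_k).\tag{3}$$

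*Step 3: this map is a relabelling.* Differentiating (3) gives $W(\theta')=W(\theta)$. Thus $\partial_ix(\theta'_k)$ lies in the space $W(\theta)$, which does not depend on $\pi$. Differentiating with respect to $\pi_l$ and applying (2) at $\theta'$ gives $\partial\theta'_k/\partial\pi_l=0$. So $\theta'$ depends only on $\theta$.

Differentiating (3) in $\pi$ now shows that the $x(\theta_l)$ and the $x(\theta'_k)$ span the same $K$-dimensional space $S$. Write $x(\theta'_k)=\sum_lc_{kl}(\theta)x(\theta_l)$. If $c_{kl}\ne0$, differentiation in $\theta_l$ gives $T_l\subset S+T(\theta'_k)$. This space has dimension $K+2D$, so by regularity only one $c_{kl}$ is nonzero for each $k$. Comparing total masses shows that this coefficient is $1$.

Two cut points determine a univariate Gaussian, so $x$ is injective and $\theta'_k=\theta_l$. By (3), the weights also match. This contradicts the choice of $U\times U'$. ∎

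From here until the proof of Proposition 3, $x$ is the tensor product. For arbitrary vectors $u_{kd}\in V_d$ with sum one, put
$$x_k=u_{k1}\otimes\dots\otimes u_{kD},\qquad F_{kd}=u_{k1}\otimes\dots\otimes V_d\otimes\dots\otimes u_{kD}.$$

We use Rado's theorem in the following form. One can choose $m_i$ vectors in each of finitely many subspaces $F_i$, all jointly independent, if and only if $\dim\sum_{i\in I}F_i\ge\sum_{i\in I}m_i$ for every $I$.

**Lemma A.4.** *Fix a subspace $W_0\subset V$ and $N\ge1$ with $\dim W_0+N\le B$. Suppose that for every nonempty $J\subset\{1,\dots,D\}$,*
$$\max_u\ \dim\Big(W_0+\sum_{k\le N}\sum_{d\in J}F_{kd}\Big)\ \ge\ \dim W_0+(2|J|+1)N.\tag{4}$$
*Then $\dim(W_0+T_1+\dots+T_N)=\dim W_0+pN$ for almost all true $\theta_1,\dots,\theta_N$. If $W_0=0$, $N=K$ and all the inequalities (4) are strict, then the hypothesis of Lemma A.3 on formal configurations holds.*

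*Proof.* Choose the $u_{kd}$ generically, so that all the dimensions below are maximal at once. Product tensors span $V$, so the $x_k$ are independent modulo $W_0$. For a set $I$ of pairs $(k,d)$, define
$$f(I)=\dim\Big(W_0+\langle x_1,\dots,x_N\rangle+\sum_{(k,d)\in I}F_{kd}\Big)-\dim W_0-N-2|I|.$$
This function is submodular, invariant under permutations of $k$, and zero at $\emptyset$. By submodularity, a union of minimizers is a minimizer. The largest minimizer is therefore invariant, hence of the form $\{1,\dots,N\}\times J$. Thus (4) gives $f\ge0$. If (4) is always strict, the largest minimizer is empty, so $f(I)\ge1$ for all $I\neq\emptyset$.

Rado's theorem gives two vectors in each $F_{kd}$, all jointly independent modulo $W_0+\langle x_1,\dots,x_N\rangle$. In the strict case, it gives three in any one prescribed $F_{1d}$.

Now treat the pairs $(k,d)$ in turn. The space $F_{kd}$ is the sum of $\langle x_k\rangle$ and a copy of $H$. Apply Lemma A.2 to the map from this copy to the quotient of $V$ by $W_0$, the $x_l$ and the current vectors of all other pairs. It lets us replace the vectors of this pair by $[1],[a]$, and also $[a^2]$ when there are three, without losing independence. This produces the required formal configurations, and Lemma A.1 gives the statement about true parameters. ∎

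Let $r_J(N)$ denote the left side of (4) when $W_0=0$.

**Lemma A.5.** *Suppose that all $B_d\ge4$, that $pN\le B$ and that $J\neq\emptyset$. Then*
$$r_J(N)\ge\min\{B,\ (2|J|+2)N\},\tag{5}$$
*except possibly when $D\le3$ and $J$ consists of two axes with four bins each. In that case*
$$r_J(N)\ge\min\{6N,\ 3N+3B/8\}.\tag{6}$$

*Proof.* By submodularity and symmetry, $r_J$ is concave, with $r_J(0)=0$. Call $J$ *good* if $r_J(g)=B$ for some $g\le B/(2|J|+2)$. For a good $J$, (5) holds for all $N$.

Specializing the factors outside $J$ to basis vectors splits $V$ into copies of $\bigotimes_{d\in J}V_d$. So $J$ is good if it is good when the other axes are absent, and we check goodness in that setting.

One axis is good, with $g=1$. For two axes of sizes $b\le b'$,
$$r_J(k)=bb'-(b-k)(b'-k)\qquad(k\le b).\tag{7}$$
They are therefore good if $b'\ge6$, with $g=b$.

Next, add an axis of size $b''$ to a set $J'$ with $B'$ cells. Assign $k$ components to each basis vector of the new axis. Each layer then contains a space of dimension $r_{J'}(k)$ from its own components, and $(b''-1)k$ generic product tensors from the others. Hence $g=kb''$ components fill the space if
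$$r_{J'}(k)+(b''-1)k\ge B'.\tag{8}$$

- For three axes of sizes $b\le b'\le b''$, take $k=\lceil b/2\rceil$. Then (8) follows from (7), and $bb'/k\ge8$. So any three axes are good.
- If $J'$ is good and $|J'|\ge3$, put $q=2|J'|+2$ and $k=\lceil B'/(q+3)\rceil$. Then (8) holds, and the enlarged set is good provided $k(q+2)\le B'$. This inequality holds whenever $B'\ge(q+2)^2$. The only other cases are $|J'|=3$ with $B'=64,80,96$, where $k=6,8,9$ and it holds too.

There remain two axes with $b\le b'\le5$. If $D=2$, then $N\le b$, and $N=b$ fills $V$. In all other situations, spread the $N$ components as evenly as possible over the $B/(bb')$ copies. Each copy receives $k\le b-1$ components, because $bb'/7\le b-1$ when $D\ge3$.

If $b'=5$, (7) is at least $6k$. If $b'=4$, its values for $k=0,1,2,3$ are $0,7,12,15$. Since either all copies have $k\le2$ or all have $k\ge2$, this gives (6). If $b'=4$ and $D\ge4$, the average of $k$ is at most $16/9$, so all copies have $k\le2$ and (5) holds. ∎

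The remaining preliminaries serve to prove non-identifiability. Let $G$ be a $C^1$ map between manifolds of equal dimension. An *overlap* of $G$ is a pair $\xi\ne\xi'$ with $G(\xi)=G(\xi')$ and $dG(\xi)$ invertible. The inverse function theorem gives two properties.

- **(O1)** Every point near $\xi'$ has the same image as a point near $\xi$.
- **(O2)** Every map sufficiently $C^1$-close to $G$ near $\xi$ and $\xi'$ has an overlap close to $(\xi,\xi')$.

The next lemma is a real, local form of the classical method of tangential projection (see Chiantini and Ciliberto 2006).

**Lemma A.6.** *Let $pK=B$, and let $W'$ be a limit of spaces $T_1+\dots+T_{K-1}$ of dimension $p(K-1)$ attached to true parameters. If the map $\tau:(\pi_K,\theta_K)\mapsto\pi_Kx(\theta_K)\bmod W'$ has an overlap, then the ambiguous parameters contain a nonempty open set.*

*Proof.* By (O2), we may assume that $W'$ itself comes from a true $(K-1)$-component parameter $\psi_0$. Let $P_0$ be the table map for $K-1$ components. As $\varepsilon\to0$, the maps
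$$(v,\pi_K,\theta_K)\mapsto\varepsilon^{-1}\{P_0(\psi_0+\varepsilon v)-P_0(\psi_0)\}+\pi_Kx(\theta_K)$$
converge locally in $C^1$ to $dP_0(\psi_0)v+\pi_Kx(\theta_K)$. This limit has an overlap that lifts the overlap of $\tau$.

By (O2), $P$ has an overlap at two parameters of the form $(\psi_0+\varepsilon v,\varepsilon\pi_K,\theta_K)$. They are not relabellings, because each has only one component of small weight and these two weighted components differ. Now apply (O1). ∎

Consider one axis with $R+1\ge4$ bins. Let $\mathcal C=\{\pi u(s,t):\pi>0\}$ be the three-dimensional manifold of weighted Gaussian bin vectors. Let $c\in\{4,5,6\}$ satisfy $c\equiv R+1\pmod3$. Put $i=4$ if $c=6$, and $i=2$ otherwise. For $0<\alpha<1$, define
$$v_\alpha=\alpha e_1+(1-\alpha)e_i,\qquad L=\big\langle v_\alpha,\ e_b\ (b\notin\{1,i,c-1,c\})\big\rangle .$$
The space $L$ has codimension three.

**Lemma A.7.** *There are $\alpha\in(0,1)$ and $w_0\in\mathcal C$ such that the map $w\mapsto w\bmod L$ on $\mathcal C$ has overlaps $(w,w')$ arbitrarily close to $(w_0,w_0)$, with invertible differential at both points.*

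*Proof.* A nonzero tangent vector to $\mathcal C$ consists of the bin integrals of a Gaussian density times a nonzero polynomial of degree at most two. If its coordinates $c-1$ and $c$ vanish, the polynomial has one root in each of these bins. Its coordinates $1$ and $i$ are then nonzero and have the same sign. Therefore $(w_i,w_{c-1},w_c)$ are local coordinates on $\mathcal C$, and $dw_1/dw_i>0$ when the last two are held fixed.

The ratio $u_c/u_{c-1}$ increases in $\mu$ from $0$ to $\infty$, with positive derivative. So the equations $w_{c-1}=w_c=1$ define an analytic curve parametrized by $\sigma>0$. As $\sigma\to0$ along this curve, $\mu\to a_{c-1}$, $w_i\to0$ and $w_1/w_i\to0$. The positive slope $dw_1/dw_i$ thus cannot be constant.

Choose $w_0$ on the curve where this slope has nonzero derivative, and let $\alpha/(1-\alpha)$ equal the slope there. Then $(1-\alpha)w_1-\alpha w_i$ has a nondegenerate extremum at $w_0$ along the curve. It takes equal values, with nonzero derivatives, at points arbitrarily close to $w_0$ on either side. This function, together with $w_{c-1}$ and $w_c$, gives coordinates modulo $L$. ∎

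**Narrow components.** As $\sigma\to0$, the pair $(u,\langle u,[1],[a]\rangle)$ has the following limits.

- **Type $b$**, for $2\le b\le R$: the limit is $(e_b,\langle e_{b-1},e_b,e_{b+1}\rangle)$. Take $\mu$ at the midpoint of bin $b$. The directions of $[a-a_b]$ and $[a-a_{b-1}]$ tend to those of $\delta_{b-1}$ and $\delta_b$.
- **Type I**, used when $i=2$: the limit is $(v_\alpha,\langle e_1,e_2,e_3\rangle)$. Hold $\Phi(z_1)=\alpha$. The directions of $[1]$ and $[a-a_1]$ tend to those of $\delta_1$ and $\delta_2$.
- **Type II**, used when $i=4$: the limit is $(v,\langle e_2,e_3,v_\alpha\rangle)$ for a probability vector $v\in\langle e_2,e_3\rangle$. Take $\mu=(a_1+a_3)/2+\gamma\sigma^2$. Then $[1]/E_2\to\delta_2$ and
$$[a-a_2]/E_1\to(a_1-a_2)\delta_1+(a_3-a_2)e^{\gamma(a_3-a_1)}\delta_3 .$$
For a suitable $\gamma$, this vector is proportional to $v_\alpha$ modulo $\langle e_2,e_3\rangle$.

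### Proofs of main text propositions

**Proposition 1.** If $pK>B$, no configuration is regular, which proves both statements in that case.

Let $pK\le B$. Lemma A.5 gives (4) with $W_0=0$ and $N=K$. In the case of (6), we use $K\le3B/16$, which follows from $K\le B/7$ if $D=3$ and from $K\le3$ if $D=2$. By Lemma A.4, almost every $\theta$ is regular. As all cell probabilities are positive, this proves (a).

If $pK<B$, all these inequalities are strict, except for $K=3$ on a $4\times4$ table. Lemmas A.4 and A.3 then give generic identifiability. It remains to find ambiguous open sets when $pK=B$ and in the exceptional case.

***The case $pK=B$.*** Order the axes so that $B_1$ is smallest, and apply Lemma A.7 to axis 1.

If $D=1$, then $B_1=3K$ and $c=6$. One narrow component of type II and $K-2$ of types $8,11,\dots,3K-1$ give $W'=L$. Lemma A.6 concludes. Assume from now on that $D\ge2$.

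*Step 1: special components.* Write $B_1=3m+h$ with $h\in\{0,1,2\}$, and put $K'=m+h$. Let $f_j$ be the standard basis of $V_2$. Fix true parameters on axes $3,\dots,D$. Let $\zeta$ be the tensor product of their bin vectors, and let $Z$ be the span of its $2D-4$ derivatives. For $D=2$, take $\zeta=1$ and $Z=0$.

Take the following $K'-1$ limiting components, all with these parameters on axes $3,\dots,D$.

| Included | Type on axis 1 | Type on axis 2 |
|---|---|---|
| for each $b=c+2,c+5,\dots,B_1-1$ | $b$ | 3 |
| if $h=0$ | II | 3 |
| if $h\ge1$ | I | 2 |
| if $h=2$ | 3 | 4 |

The last row is possible because $h=2$ implies $B_2\ge5$. Let $W_{\rm sp}$ be the sum of the limits of their tangent spaces, and set
$$y_0=f_3\otimes\zeta,\qquad Y=\langle f_2-f_3,f_4-f_3\rangle\otimes\zeta+f_3\otimes Z,\qquad W_0=W_{\rm sp}+V_1\otimes y_0+w_0\otimes Y .$$
The table shows that $L\otimes y_0\subset W_{\rm sp}$.

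Let $S$ be spanned by $w_0$ and the axis-1 vectors of the components that have type 3 on axis 2. Then $\dim S=m$. The space $W_0$ is the direct sum of its parts in $V_1\otimes V_2\otimes\zeta$ and in $V_1\otimes V_2\otimes Z$. The first part is $\bigoplus_j\Lambda_j\otimes f_j\otimes\zeta$, where $\Lambda_j=0$ for $j>5$ and:

| $h$ | $\Lambda_1$ | $\Lambda_2$ | $\Lambda_3$ | $\Lambda_4$ | $\Lambda_5$ |
|---|---|---|---|---|---|
| 0 | $0$ | $S$ | $V_1$ | $S$ | $0$ |
| 1 | $\langle v_\alpha\rangle$ | $S\oplus\langle e_1,e_2,e_3\rangle$ | $V_1$ | $S$ | $0$ |
| 2 | $\langle v_\alpha\rangle$ | $S\oplus\langle e_1,e_2,e_3\rangle$ | $V_1$ | $S\oplus\langle e_2,e_3,e_4\rangle$ | $\langle e_3\rangle$ |

These sums are direct because $w_0$ is the only generator with a nonzero coordinate $c$, and the other generators are distinct basis vectors. The first part thus has dimension $B_1+2m+4h=5K'$. The second is the tensor product of $Z$ with the span of $m+h$ independent matrices. Hence $\dim W_0=pK'$.

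Since $pK'=p(K'-1)+3+(2D-2)$, it follows that $\dim W_{\rm sp}=p(K'-1)$ and
$$W_0/W_{\rm sp}\cong(V_1/L)\oplus(w_0\otimes Y).\tag{9}$$

*Step 2: the other components.* We verify (4) for this $W_0$ and $N=K-K'$. Note that $K'=2,3$ for $B_1=4,5$, and $K'\le B_1/2$ for $B_1\ge6$. In all cases $K'\le B_1^2/8$.

*Case $D\ge3$.* If $D=3$, then $7$ divides $B$, so $B\ge7B_1^2\ge56K'$. If $D\ge4$, then $B\ge8\cdot4^{D-2}K'$. Either way $B\ge p(p+1)K'$, that is, $N\ge pK'$. So (5) implies (4). When (6) applies, the sizes are $4,4,7\ell$, with $K'=2$ and $N=16\ell-2$. Both $6N$ and $3N+42\ell$ are then at least $14+5N$, as required.

For $D=2$, let $U_d=\langle u_{1d},\dots,u_{Nd}\rangle$. Then $\sum_kF_{k1}=V_1\otimes U_2$ and $\sum_kF_{k2}=U_1\otimes V_2$.

*Case $D=2$, $B_1\ge6$.* Since $5$ divides $B$, we have $B_2\ge10$, hence $N\ge3B_1/2\ge3K'$. Generically $U_1=V_1$, which gives (4) when $2\in J$. For $J=\{1\}$, we have $r_J(N)\ge\min\{B,6N\}\ge5K'+3N$.

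*Case $D=2$, $B_1\le5$.* The codimensions $\kappa_j=B_1-\dim\Lambda_j$ sum to $5N$. They are

- $(3,0,0,3,4,\dots,4)$ if $B_1=4$, where $B_2=5\ell$ and $N=4\ell-2$;
- $(4,1,0,1,4,5,\dots,5)$ if $B_1=5$, where $N=B_2-3$.

For $J=\{1\}$, at least $N$ of the $\kappa_j$ are at least $3$. Spanning $U_2$ by $N$ corresponding vectors $f_j$ adds at least $3N$ dimensions to $W_0$.

For $J=\{2\}$, a generic $U_1$ adds $\sum_j\min(\kappa_j,N)$ dimensions. This equals $6$ if $N=2$, and it is at least $\frac35\sum_j\kappa_j=3N$ if $N\ge3$.

For $J=\{1,2\}$, we need $W_0$ to map onto $(V_1/U_1)\otimes(V_2/U_2)$. This is trivial if $N\ge B_1$. If $B_1=5$, then generically each of $\Lambda_2,\Lambda_3,\Lambda_4$ maps onto $V_1/U_1$, and $f_2,f_3,f_4$ span $V_2/U_2$. The only other case is $B_1=4$, $B_2=5$. There, take $U_2=\langle f_1+f_4,f_5\rangle$ and $U_1$ complementary to the plane $\Lambda_1+\Lambda_4$, and use $\Lambda_2=\Lambda_3=V_1$.

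Lemma A.4 now gives true components with $V=W_0\oplus T_1\oplus\dots\oplus T_N$. The space $W'=W_{\rm sp}\oplus T_1\oplus\dots\oplus T_N$ is a limit of the kind required in Lemma A.6, and $V/W'$ has the decomposition (9). Let $q$ be the projection onto its second summand.

*Step 3: an overlap of $\tau$.* On axis 2, parametrize the last component by $\Phi(z_2)=\varepsilon\eta_1$ and $1-\Phi(z_3)=\varepsilon\eta_2$, with $\eta_1,\eta_2>0$. As $\varepsilon\to0$, locally in $C^1$,
$$u_2=f_3+\varepsilon\{\eta_1(f_2-f_3)+\eta_2(f_4-f_3)\}+o(\varepsilon).$$
Indeed, $-z_2$ and $z_3$ are asymptotic to $\sqrt{2\log(1/\varepsilon)}$. Since $z_j$ is affine in $a_j$, every other $|z_j|$ is larger by a factor bounded away from one, so $\phi(z_j)=o(\varepsilon)$ for these $j$. The inequality $1-\Phi(z)\le\phi(z)/z$ for $z>0$ bounds their tails. It also gives $\partial z_j/\partial\eta=O(\varepsilon/\phi(z_2)+\varepsilon/\phi(z_3))=O(1)$.

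On the remaining axes, displace the fixed parameters by $\varepsilon(\eta_3,\dots,\eta_{2D-2})$. The weighted last component becomes
$$w\otimes\big(y_0+\varepsilon\Gamma\eta+o(\varepsilon)\big),\qquad w\in\mathcal C,$$
where $\Gamma:\mathbb R^{2D-2}\to Y$ is an isomorphism. After dividing its second coordinate in (9) by $\varepsilon$, the map $\tau$ converges locally in $C^1$ to
$$(w,\eta)\mapsto\big(w\bmod L,\ q(w\otimes\Gamma\eta)\big).$$

The linear map $\eta\mapsto q(w\otimes\Gamma\eta)$ is invertible for $w$ near $w_0$. Take $(w,w')$ from Lemma A.7, put $\eta'=(1,\dots,1)$, and solve $q(w\otimes\Gamma\eta)=q(w'\otimes\Gamma\eta')$. If $w$ and $w'$ are close enough to $w_0$, then $\eta$ is close to $\eta'$, so $\eta_1,\eta_2>0$. The differential at $(w,\eta)$ is block triangular and invertible. The limit map therefore has an overlap. By (O2) so does $\tau$, and Lemma A.6 concludes.

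***The case $K=3$ on a $4\times4$ table.*** On either axis, $L=\langle v_\alpha\rangle$ is a limit of lines spanned by Gaussian bin vectors. By Lemma A.7 and (O2), after exchanging $w$ and $w'$ if necessary, there are $w,w',w''\in\mathcal C$ with $w=w'+w''$, and $w''$ is not tangent to $\mathcal C$ at $w$ or at $w'$. The implicit function theorem then gives two facts.

- On axis 1, every pair $(v_1,v_2)\in\mathcal C^2$ near $(w',w'')$ has $v_1+\gamma v_2\in\mathcal C$ for some $\gamma>0$.
- On axis 2, every pair $(y_1,y_2)\in\mathcal C^2$ near $(w'',w)$ has $y_2-\gamma'y_1\in\mathcal C$ for some $\gamma'>0$.

Now
$$\gamma'\,v_1\otimes y_1+\gamma\,v_2\otimes y_2=\gamma'\,(v_1+\gamma v_2)\otimes y_1+\gamma\,v_2\otimes(y_2-\gamma'y_1).$$
Adding the same third component to both sides gives parameters $\psi,\psi'$ with the same table. They are not relabellings, since $v_1$ and $v_2$ are not proportional.

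The components of $\psi$ range over an open set. By part (a) and Lemma A.1, we may therefore assume that $\psi$ is regular and that $P(\psi)$ has rank three. Near $P(\psi)$, the $4\times4$ matrices of rank at most three form a manifold of dimension $15=pK$, and all values of $P$ have rank at most three. So $(\psi,\psi')$ is an overlap for $P$ viewed as a map into this manifold, and (O1) concludes. ∎

**Proposition 2.** The law of $\boldsymbol m$ is determined by $P(\psi)$. For the converse we follow Antonazzo et al. (2023). The probability that, on every axis $d$, all $n$ observations fall in bin $b_d$ equals $P(\psi)_{b_1\dots b_D}^{\,n}$. So the law of $\boldsymbol m$ determines $P(\psi)$, and the two models have the same ambiguous parameters. ∎

**Proposition 3.** Under $\psi^*$, the expectation of $\tilde\ell(\psi^*;\boldsymbol m)-\tilde\ell(\psi;\boldsymbol m)$ is $n$ times the sum of the Kullback–Leibler divergences between the margins. The maximizers are thus the solutions of $M(\psi)=M(\psi^*)$. Here $x=(u_1,\dots,u_D)$, and $M$ takes values in the space $\tilde V$ of tuples whose $D$ coordinate sums are equal. Its dimension is $1+\sum_dR_d$.

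Suppose that all $R_d\ge2K+1$, and fix $d$. On each axis, apply Lemma A.2 successively for $k=1,\dots,K$, modulo the vectors already chosen. This makes $A_d$ and the $2DK$ formal first derivatives jointly independent. The formal vectors $x_k$ are still free, and they range over an affine hyperplane that spans $\tilde V$.

If $\sum_dR_d\ge pK$, we can choose the $x_k$ independent modulo those $2DK+1$ vectors. Lemma A.3 then proves sufficiency. If $\sum_dR_d=pK-1$, the same argument without $A_d$, followed by Lemma A.1, shows that almost every $\theta$ is regular.

We turn to necessity. If $\sum_dR_d<pK-1$, or if some $R_d<2K$, no configuration is regular. If $D=1$, the only remaining case is $R=3K-1$, which Proposition 1 covers. Let $D\ge2$. In each of the two remaining cases we choose an axis $d$ and a map $G$ that determines $M$.

- If all $R_d\ge2K+1$ and $\sum_dR_d=pK-1$, take $G=M$ and any $d$.
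- If $R_d=2K$ for some $d$, let $G(\psi)$ consist of $\pi$, the parameters of the other axes, and the $2K$ values $\sum_k\pi_k\Phi(s_{kd}a_j+t_{kd})$ at the cut points of axis $d$.

In both cases $G$ maps between spaces of dimension $pK$, and its differential is invertible for almost every $\theta$ and *every* $\pi$. In the second case this follows from Lemmas A.1 and A.2, applied to the $2K$ derivatives on axis $d$.

Choose such a $\theta$ whose components are pairwise distinct on every axis, and take $\pi_1=\pi_2$. Exchanging $\theta_{1d}$ and $\theta_{2d}$ on axis $d$ alone leaves $G$ unchanged and is not a relabelling. This is an overlap, and (O1) gives the required open set. ∎
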